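# A DEFLATED ACTIVE SET METHOD FOR LINEAR COMPLEMENTARITY CONSTRAINTS: QUADRATIC CONVERGENCE FOR ANALYTIC OBJECTIVES WITH BOUNDED LEVEL SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a smooth function subject to linear complementarity constraints, starting from a feasible point with a bounded level set. Existing Newton-type methods for this problem owe their fast local convergence to second-order sufficient conditions. We present a feasible descent method that needs no such condition. Besides the bounds that appear to be active, its working set contains reduced derivatives of the objective that appear to vanish at the limit. For every real analytic objective, the method either stops at a B-stationary point or converges to one Q-quadratically. The limit may be nonisolated, its reduced Hessian may be singular, and strict complementarity may fail. The same conclusion holds for a $C^\infty$ objective that satisfies a Łojasiewicz inequality, with an arbitrary unknown exponent, at an accumulation point. In exact arithmetic the method needs only function values, gradients and Hessians. The work per iteration is bounded by a constant that depends on the problem and the starting point. If the linear independence constraint qualification for complementarity constraints holds on the level set, no combinatorial subproblem has to be solved. The qualification can be dropped at the price of projecting onto the feasible set at nearly degenerate iterates.

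**Key words.** linear complementarity constraints, active set method, B-stationary point, deflation, Łojasiewicz inequality, quadratic convergence

## 1. Introduction.

A mathematical program with linear complementarity constraints (MPLCC) is a linearly constrained problem in which certain pairs of nonnegative variables may not both be positive. Such problems arise when a convex quadratic program or an affine variational inequality is nested in another optimization problem and is replaced by its optimality conditions. Leader-follower games are the classical example [18]. After slack variables have been introduced, the problem reads

$$
\begin{array}{ll}
\min & f(x)\\
\text{s.t.} & Ax=b,\quad x\ge 0,\\
& x_ix_j=0,\quad \{i,j\}\in\mathcal C .
\end{array}\tag{1.1}
$$

Here $f:\Re^N\to\Re$ is smooth, $A\in\Re^{p\times N}$, and $\mathcal C$ is a family of disjoint index pairs. We delete redundant equations, so that $A$ has rank $p$, and denote the feasible set by $\Omega$.

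The set $\Omega$ is a union of polyhedra, and a method can stall where several of them meet. One therefore wants accumulation points that are B-stationary, meaning that they admit no feasible first-order descent direction. One also wants fast convergence.

Chen and Goldfarb [4] obtained both properties with a feasible active set method whose subproblems are linear systems. They assume a bounded level set, uniformly well behaved Hessian approximations, and the MPLCC linear independence constraint qualification (MPLCC-LICQ) on $\Omega$. They show that accumulation points are B-stationary. For the quadratic rate they add a second-order sufficient condition (SOSC), strict complementarity, and a lower bound on one parameter in terms of the unknown solution.

This paper shows that, for analytic objectives, the quadratic rate can be attained without any regularity assumption at the solution.

### 1.1. Related work.

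Several later methods reach B-stationary points. Kirches, Larson, Leyffer and Manns [13] treat bounds and complementarity constraints by sequential linearization. Nurkanović and Leyffer [20] allow nonlinear constraints under a Mangasarian–Fromovitz-type qualification, using linear programs with complementarity constraints as subproblems. Hu, Liu, Zeng and Zhang [11] obtain B-stationarity almost surely for linear and quadratic objectives by sampling branches. Olikier and Waldspurger [21] prove that the projected gradient method accumulates only at B-stationary points on any closed set.

Local rates are known for piecewise sequential quadratic programming (SQP) [18], for SQP applied to a reformulation [7], and for a semismooth Newton method [9]. Izmailov and Solodov [12] give an active set Newton method that converges quadratically without strict complementarity. Nurkanović [19] removes strict complementarity from the local theory of SQP with complementarity-constrained subproblems. All these rate results assume a form of the SOSC. The assumption matters: for the objective $(x_1-1)^4+x_2+x_3$ with $x\ge0$ and $x_2x_3=0$, a Newton step reduces the error in $x_1$ only by the factor $2/3$.

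Weaker assumptions have been studied for other problem classes. In unconstrained minimization, cubic regularization converges quadratically to nonisolated minimizers under conditions equivalent to the Łojasiewicz inequality with exponent $1/2$ [22, 27]. Lee and Wright [15] obtain superlinear rates for proximal Newton-like methods under Hölderian error bounds with restricted exponents. Tensor methods converge superlinearly on flatter, uniformly convex problems, but minimize a polynomial model at every step [5]. Bareilles, Iutzeler and Malick [3] combine proximal gradient steps with Newton steps on an identified manifold under a nondegeneracy condition.

The technique closest to ours is deflation. It restores the quadratic convergence of Newton's method at a singular root by adding equations formed from derivatives. For isolated roots, see Lecerf [14], Leykin, Verschelde and Zhao [16], and Giusti and Yakoubsohn [8]. For nonisolated roots of polynomial systems, see Hauenstein and Wampler [10]. These results concern equations near a given root, and do not involve inequalities or descent from a remote starting point.

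### 1.2. Contribution.

We construct a feasible descent method with the following property (Theorem 5.6 and Corollary 5.7).

*Let $f$ be real analytic and let the feasible starting point have a bounded level set. Suppose that the MPLCC-LICQ holds on this set, or that projections onto $\Omega$ are allowed at nearly degenerate iterates. Then the method stops at a B-stationary point, or its whole sequence of iterates converges Q-quadratically to one. In the second case the active set is identified after finitely many iterations, and the work per iteration remains bounded.*

Analyticity can be replaced by infinite differentiability together with a Łojasiewicz inequality at one accumulation point. The exponent may be any number below one and need not be known. For objectives that only have a locally Lipschitz Hessian, a variant of the method retains the quadratic rate when the exponent is $1/2$, which covers the regularity assumptions of [4].

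Several ingredients are borrowed:

- reduced gradients [26];
- deflation [8, 10, 14, 16];
- the logarithmic identification threshold for analytic problems of Facchinei, Fischer and Kanzow [6];
- the reuse of one Jacobian for several Newton corrections [24];
- the finite length argument based on the Łojasiewicz inequality [1, 2].

What we add is a way to make deflation part of a globally convergent feasible method. One rule learns from the iterates how many derivatives are needed. A second rule limits the Newton steps by the distance already covered by gradient steps. We prove that, under these rules, all Newton steps are eventually accepted.

The result is asymptotic and assumes exact arithmetic. We do not bound the number of iterations before the fast phase. At a highly singular limit, an iteration can cost far more than an iteration of [4].

Section 2 collects definitions, and Section 3 describes the method. Sections 4 and 5 prove global and quadratic convergence, and Section 6 concludes.

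## 2. Preliminaries.

The norm $\|\cdot\|$ is Euclidean. For an index set $I$, we write $x_I$ for the corresponding subvector and $A_I$ for the corresponding columns of $A$. The two members of a pair in $\mathcal C$ are called partners. The letter $C$ denotes positive constants that do not depend on the iteration and may change from line to line.

For $x\in\Omega$ and an index set $I$, let

$$
I(x)=\{i\mid x_i=0\},\qquad F_I=\{y\mid Ay=b,\ y_I=0\},
$$

$$
T(x)=\{d\mid x+td\in\Omega\ \text{for all small } t>0\}.
$$

Since $\Omega$ is a finite union of polyhedra, $T(x)$ is its tangent cone. All points of $F_{I(x)}$ close to $x$ are feasible. Hence $T(x)$ contains the subspace parallel to $F_{I(x)}$.

**Definition 2.1.** *A point $x\in\Omega$ is B-stationary if $\chi(x)=0$, where*

$$
\chi(x)=\max\{-\nabla f(x)^\top d\mid d\in T(x),\ \|d\|\le1\}.
$$

**Definition 2.2.** *The MPLCC-LICQ holds at $x\in\Omega$ if the rows of $A$ and the unit vectors with indices in $I(x)$ are linearly independent.*

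Equivalently, the columns of $A$ that belong to positive components of $x$ have rank $p$. Under this condition, B-stationarity is equivalent to the strong stationarity used in [4]; see [23].

**Definition 2.3.** *Problem (1.1) has Łojasiewicz exponent $\theta\in[\frac12,1)$ at $x^*\in\Omega$ if there is a $\kappa>0$ such that*

$$
(f(x)-f(x^*))^\theta\le\kappa\,\chi(x)\tag{2.1}
$$

*for all $x\in\Omega$ near $x^*$ with $f(x)>f(x^*)$.*

If (2.1) holds with one exponent, it holds with every larger one. It does not require $x^*$ to be a local minimizer.

**Proposition 2.4.** *Let $x^*\in\Omega$.*

*(i) If $f$ is real analytic, then (2.1) holds at $x^*$ for some $\theta\in[\frac12,1)$.*

*(ii) Suppose that $\nabla^2f$ is locally Lipschitz and that $f(x)\ge f(x^*)+c\|x-x^*\|^2$ for some $c>0$ and all $x\in\Omega$ near $x^*$. Then (2.1) holds at $x^*$ with $\theta=\frac12$.*

*Proof.* Every $x\in\Omega$ near $x^*$ satisfies $I(x)\subseteq I(x^*)$.

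(i) We use Łojasiewicz's gradient inequality [17]. It states that a function $h$ that is real analytic near a point $a$ satisfies $|h(x)-h(a)|^\theta\le\kappa\|\nabla h(x)\|$ near $a$, for some $\theta\in[\frac12,1)$ and $\kappa>0$. Apply it at $x^*$ to the restriction of $f$ to each of the finitely many affine sets $F_I$ with $I\subseteq I(x^*)$, and take the largest exponent and constant. The gradient at $x$ of the restriction to $F_{I(x)}$ has norm at most $\chi(x)$. This gives (2.1).

(ii) Let $d=x-x^*\neq0$ be small. Since $I(x)\subseteq I(x^*)$, the point $x^*+td$ is feasible for $0\le t\le3$. In particular, $-d\in T(x)$. Expanding both sides about $x^*$ shows that

$$
\nabla f(x)^\top d=\tfrac12\big(f(x)-f(x^*)\big)+\tfrac16\big(f(x^*+3d)-f(x^*)\big)+O(\|d\|^3).
$$

By quadratic growth, the last two terms have a nonnegative sum for small $d$. Therefore

$$
\chi(x)\ge\frac{f(x)-f(x^*)}{2\|d\|}\ge\frac{\sqrt c}{2}\,\big(f(x)-f(x^*)\big)^{1/2}.\qquad\square
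$$

## 3. Algorithm.

Each iteration computes two trial points. A gradient point secures B-stationarity, and a Newton point provides the fast rate.

We begin with the gradient point at $x\in\Omega$. Scan the columns of $A$ in order of decreasing $x_i$, and keep each column that is independent of those already kept. This gives a basis $B$. Let $R$ be its complement.

Given a parameter $\delta\ge0$, call $x$ *regular* if $x_i>\delta$ for all $i\in B$. In that case put $\|d\|_x=\|d_R\|$ and

$$
K(x)=\left\{y\ \middle|\
\begin{array}{l}
Ay=b,\quad y_R\ge0,\\
y_iy_j=0\ \text{ if } \{i,j\}\in\mathcal C \text{ and } i,j\in R,\\
y_i=0\ \text{ if the partner of } i \text{ lies in } B
\end{array}\right\}.
$$

If $x$ is not regular, put $\|d\|_x=\|d\|$ and $K(x)=\Omega$. For $\alpha>0$, let $y(\alpha)$ be a solution of

$$
\min_{y\in K(x)}\ \nabla f(x)^\top(y-x)+\frac1{2\alpha}\|y-x\|_x^2.\tag{3.1}
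$$

The Newton point is computed from a *working system*. This consists of a vector function $\psi$ and a set $P$ of pivot indices such that $J=\partial\psi/\partial x_P$ is square and nonsingular at the current point. The remaining indices form the free set $V$.

The pair $(\psi,x_V)$ is a local coordinate system. For $j\in V$, let $D_j$ be the partial derivative with respect to $x_j$ in these coordinates:

$$
D_jh=\frac{\partial h}{\partial x_j}-\frac{\partial h}{\partial x_P}\,J^{-1}\frac{\partial\psi}{\partial x_j}.\tag{3.2}
$$

For smooth data these operators commute, so $D^\beta$ is defined for every multi-index $\beta$ on $V$.

To *pivot* on a pair $(h,j)$ means to append $h$ to $\psi$ and move $j$ from $V$ to $P$. Expression (3.2) is the Schur complement of $J$ in the enlarged Jacobian. The result is therefore again a working system if $D_jh\neq0$ at the current point. Given $\varepsilon\ge0$, call $(h,j)$ *admissible* at $x$ if $j\in V$ and

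$$
|h(x)|\le\varepsilon<|D_jh(x)|.\tag{3.3}
$$

**Procedure W$(x,\varepsilon,q)$.** Start with $\psi=Ax-b$ and with $P$ equal to a fixed basis of $A$. In each stage below, pivot on the first admissible pair $(h,j)$, and repeat until no admissible pair is left. Pairs are examined in a fixed order that does not depend on $x$ or $\varepsilon$.

- *Stage 1.* The candidates for $h$ are the coordinates $x_1,\dots,x_N$.
- *Stage 2.* The candidates are the reduced gradient components $g_i=D_if$. These are formed once, with the free set and the operators obtained at the end of Stage 1.
- *Stage 3.* The candidates are the functions $D^\beta f$ with $2\le|\beta|\le q-1$. These are formed anew after each pivot.

The procedure makes at most $N-p$ pivots. Stage 3 is void if $q=2$.

**Algorithm 3.1.**

*Step 0. Initialization.* Choose $\delta\ge0$ and $x^0\in\Omega$. Set $q_0=2$, $\ell_0=-\infty$, $\tau_0=1$ and $k=0$.

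*Step 1. Gradient point.* With $x=x^k$, find the first $\alpha\in\{1,\frac12,\frac14,\dots\}$ for which $y(\alpha)\ge0$ and

$$
f(y(\alpha))\le f(x)+\nabla f(x)^\top(y(\alpha)-x)+\frac1{4\alpha}\|y(\alpha)-x\|_x^2.\tag{3.4}
$$

Set $y^k=y(\alpha)$. If $y^k=x^k$, stop. Otherwise set

$$
\Delta_k=f(x^k)-f(y^k),\qquad
\varepsilon_k=\frac1{2+\log(1+1/\Delta_k)},\qquad
\eta_k=\Delta_k^{\,q_k+1}.\tag{3.5}
$$

*Step 2. Working system.* Obtain $\psi$, $P$ and $V$ from W$(x^k,\varepsilon_k,q_k)$. Here and in Step 3, derivatives of $f$ of order three or more are either evaluated exactly or replaced by forward differences of $\nabla^2f$ with increment $\eta_k$.

*Step 3. Newton point.* Set $w^0=x^k$ and compute

$$
w^{l+1}_P=w^l_P-J(x^k)^{-1}\psi(w^l),\qquad w^{l+1}_V=x^k_V,\qquad l=0,\dots,q_k-1.\tag{3.6}
$$

Set $z^k=w^{q_k}$. If a division by zero occurs, set $z^k=x^k$ instead.

*Step 4. Acceptance.* If

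$$
z^k\in\Omega,\qquad
\|z^k-x^k\|\le\min\{\tau_k,\varepsilon_k^2\},\qquad
f(x^k)-f(z^k)\ge\tfrac12\Delta_k,\tag{3.7}
$$

call $k$ a *Newton iteration* and set $x^{k+1}=z^k$ and $\tau_{k+1}=\|x^{k+1}-x^k\|^2$.

Otherwise call $k$ a *gradient iteration* and set $x^{k+1}=y^k$. Let $\tau_{k+1}$ be the total length of the gradient steps, including this one, taken since the last Newton iteration (or since the start, if there has been none).

*Step 5. Order update.* Set

$$
\ell_{k+1}=\max\Big\{\ell_k,\ f(x^k)-q_k\Delta_k^{\,q_k/(2q_k-2)}\Big\}.\tag{3.8}
$$

If $f(x^{k+1})<\ell_{k+1}$, set $q_{k+1}=q_k+1$ and reset $\ell_{k+1}=-\infty$. Otherwise set $q_{k+1}=q_k$. Increase $k$ by one and return to Step 1.

The *second-order variant* of the algorithm skips the order update and keeps $q_k=2$. It never involves derivatives of order higher than two.

*Remark 3.1.* At a regular point, (3.1) has a closed-form solution. Let $\lambda=\nabla_Rf-A_R^\top A_B^{-\top}\nabla_Bf$ and take the positive part of $x_R-\alpha\lambda$. Set to zero each component whose partner is basic, and also the smaller component of each pair within $R$. This gives $y_R$, and $Ay=b$ gives $y_B$.

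At other points, $y(\alpha)$ is a projection of $x-\alpha\nabla f(x)$ onto $\Omega$. Such a projection $y$ is also the orthogonal projection onto $F_{I(y)}$, so it can be found from at most $2^N$ linear least squares problems. If $\delta=0$ and the MPLCC-LICQ holds at $x$, then $x$ is regular and this enumeration does not occur.

*Remark 3.2.* Stages 1 and 2 amount to Gaussian elimination on matrices built from $A$ and $\nabla^2f(x^k)$. All corrections in (3.6) use one factorization of $J(x^k)$.

The quantities in Stage 3 are rational expressions in the partial derivatives of $f$. They depend smoothly on these derivatives as long as the successive Jacobians are nonsingular. If $c$ indices are free after Stage 2, only derivatives of order at most $2+c(q_k-1)$ occur, because each pivot raises the order by at most $q_k-1$. The work in Steps 2 and 3 is thus bounded in terms of $N$ and $q_k$, although the bound is not polynomial.

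*Remark 3.3.* The number $\ell_k$ is a conjectured lower bound on the limiting objective value, based on the trial Łojasiewicz exponent $1-1/q_k$. The order is raised only when the iterates refute the conjecture.

The radius $\tau_k$ takes the place of a sufficient decrease test in terms of the step length. Near a flat solution, a good Newton step can be long compared with the decrease it produces, and such a test could reject it.

The analysis uses the following assumptions.

**A1.** *The function $f$ is $C^\infty$ (for the second-order variant, $C^2$), and the level set $\mathcal L=\{x\in\Omega\mid f(x)\le f(x^0)\}$ is bounded.*

**A2.** *Either $\delta>0$, or the MPLCC-LICQ holds at every point of $\mathcal L$.*

Thus the choice $\delta>0$ places no condition on the constraints.

**Lemma 3.1.** *Under A1 and A2 there are constants $\bar\alpha,\bar\delta,C>0$ with the following property. Whenever $x^k\in\mathcal L$, the line search in Step 1 ends with $\alpha\ge\bar\alpha$ and $y^k\in\mathcal L$. Moreover:*

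*(i) $\|y^k-x^k\|^2\le C\,(f(x^k)-f(y^k))$;*

*(ii) $f(y^k)\le f(x^k)+\nabla f(x^k)^\top(u-x^k)+C\|u-x^k\|^2$ for all $u\in\Omega$ with $\|u-x^k\|<\bar\delta$;*

*(iii) $\chi(y^k)\le C\|y^k-x^k\|$ if $\|y^k-x^k\|<\bar\delta$.*

*Proof.* We first find $\bar\delta>0$ such that the basic components of every regular $x\in\mathcal L$ are at least $\bar\delta$. If $\delta>0$, take $\bar\delta=\delta$. If $p=0$, any $\bar\delta$ will do.

In the remaining case, let $\bar x\in\mathcal L$ and let $\mu$ be its smallest positive component. If $\|x-\bar x\|<\mu/3$, the scan at $x$ meets the columns in the support of $\bar x$ first. These have rank $p$ by the MPLCC-LICQ. Hence all basic components of $x$ exceed $2\mu/3$. A finite covering of the compact set $\mathcal L$ now gives $\bar\delta$.

Write $x=x^k$. We claim that

$$
\{u\in\Omega\mid\|u-x\|<\bar\delta\}\subseteq K(x),\qquad
\{y\in K(x)\mid y\ge0\}\subseteq\Omega.\tag{3.9}
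$$

Both inclusions are trivial if $x$ is not regular. If $x$ is regular, the first holds because $u_B>0$, and the second because $B$ contains no pair of partners.

Since $A$ has finitely many bases, we also have $\|d\|_x\le\|d\|\le C\|d\|_x$ whenever $Ad=0$. Comparing $y(\alpha)$ with $x$ in (3.1) therefore gives $\|y(\alpha)-x\|\le C\alpha$.

For all $\alpha$ below a positive bound that is uniform on $\mathcal L$, it follows that $\|y(\alpha)-x\|<\bar\delta$, and so $y(\alpha)\ge0$. Condition (3.4) also holds for uniformly small $\alpha$, since $\nabla f$ is Lipschitz on bounded sets. This proves the existence of $\bar\alpha$. By (3.9), $y=y^k$ is feasible.

By (3.4) and the minimality of $y$, every $u\in K(x)$ satisfies

$$
f(y)+\frac1{4\alpha}\|y-x\|_x^2\le f(x)+\nabla f(x)^\top(u-x)+\frac1{2\alpha}\|u-x\|_x^2 .
$$

The choice $u=x$ gives (i) and $y\in\mathcal L$. Together with (3.9), the same inequality gives (ii).

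For (iii), let $d\in T(y)$. By (3.9), $y+td\in K(x)$ for small $t>0$. The minimality of $y$ implies $\nabla f(x)^\top d\ge-\|y-x\|\,\|d\|/\bar\alpha$. Since $\|\nabla f(y)-\nabla f(x)\|\le C\|y-x\|$, assertion (iii) follows. $\square$

If $y^k\neq x^k$, part (i) shows that $\Delta_k>0$, so (3.5) makes sense. If $y^k=x^k$, part (iii) gives $\chi(x^k)=0$. Induction on $k$ yields the following result.

**Proposition 3.2.** *Under A1 and A2, Algorithm 3.1 is well defined and its iterates lie in $\mathcal L$. If it stops, the last iterate is B-stationary. Every completed iteration satisfies*

$$
f(x^k)-f(x^{k+1})\ge\tfrac12\Delta_k>0.\tag{3.10}
$$

## 4. Global convergence to B-stationarity.

From now on we consider an infinite sequence of iterates. The values $f(x^k)$ decrease strictly to a limit $f^*$. Put

$$
\varphi_k=f(x^k)-f^*>0,\qquad s_k=\|x^{k+1}-x^k\|.
$$

By (3.10) and the Lipschitz continuity of $f$ on $\mathcal L$,

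$$
\Delta_k\le2\varphi_k,\qquad \Delta_k\le Cs_k.\tag{4.1}
$$

In particular, $\Delta_k\to0$ and $\varepsilon_k\to0$.

The next lemma shows that the gradient steps control the length of the whole path. For $k\le k'\le\infty$, let $G(k,k')$ be the sum of $s_l$ over the gradient iterations $l$ with $k\le l\le k'$. A *run* is a maximal block of consecutive iterations of the same type.

**Lemma 4.1.** *Under A1 and A2,*

$$
\sum_{l=k}^{k'}s_l\le3\,G(k,k')+2\sup_{l\ge k}\varepsilon_l^2.\tag{4.2}
$$

*The last term can be omitted if $k$ begins a gradient run, or if there is no Newton iteration $l\ge k$.*

*Proof.* A Newton iteration $l$ has $s_l\le\varepsilon_l^2\le\frac14$. If $l+1$ is also a Newton iteration, then $s_{l+1}\le\tau_{l+1}=s_l^2\le s_l/4$. Hence the part of a Newton run from iteration $l$ onward has length at most $2s_l\le2\varepsilon_l^2$.

If a Newton run begins at $l\ge1$, then $s_l\le\tau_l$, and $\tau_l$ is the length of the preceding gradient run. So the Newton run is at most twice as long as that gradient run.

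Every Newton run that meets $[k,k']$, except possibly the first, is preceded by a gradient run contained in $[k,k']$. This proves (4.2). In the two special cases there is no exceptional run. $\square$

The global result follows by the argument that is familiar for projected gradient steps; compare [21].

**Theorem 4.2.** *Under A1 and A2, every accumulation point of $\{x^k\}$ is B-stationary.*

*Proof.* Let $x^*$ be an accumulation point and let $d\in T(x^*)$. For small $t>0$, the point $u=x^*+td$ is feasible and lies within $\bar\delta/2$ of $x^*$. Along a subsequence converging to $x^*$, Lemma 3.1(ii) eventually gives

$$
-\Delta_k\le\nabla f(x^k)^\top(u-x^k)+C\|u-x^k\|^2.
$$

In the limit, $0\le t\nabla f(x^*)^\top d+Ct^2\|d\|^2$. Dividing by $t$ and letting $t\to0$ gives $\nabla f(x^*)^\top d\ge0$. $\square$

## 5. Quadratic local convergence.

We need one more assumption.

**A3.** *Problem (1.1) has a Łojasiewicz exponent $\theta\in[\frac12,1)$ at some accumulation point $x^*$ of $\{x^k\}$. For the second-order variant, we require in addition that $\theta=\frac12$ and that $\nabla^2f$ is locally Lipschitz.*

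For the full algorithm and analytic $f$, this assumption holds automatically by Proposition 2.4(i). Note that $f(x^*)=f^*$. We write $e_k=\|x^k-x^*\|$.

**Lemma 5.1.** *Under A1–A3, the whole sequence $\{x^k\}$ converges to $x^*$, and for all large $k$,*

$$
\varphi_k\le C\Delta_k^{1/(2\theta)}.\tag{5.1}
$$

*Proof.* By Lemma 3.1(i), $\|y^k-x^k\|\le C\Delta_k^{1/2}\to0$. Hence there is a $\rho>0$ such that, if $k$ is large and $e_k\le\rho$, then (2.1) and Lemma 3.1(iii) give

$$
\varphi_k=\Delta_k+f(y^k)-f^*\le\Delta_k+(\kappa\chi(y^k))^{1/\theta}\le C\Delta_k^{1/(2\theta)}.
$$

The first inequality is trivial if $f(y^k)\le f^*$, and the second uses $\theta\ge\frac12$. Thus (5.1) holds for these $k$.

At a gradient iteration, $\Delta_k=\varphi_k-\varphi_{k+1}$. If (5.1) holds there, the concavity of $t\mapsto t^{1-\theta}$ gives

$$
s_k\le C\frac{\Delta_k}{\Delta_k^{1/2}}
\le C\frac{\varphi_k-\varphi_{k+1}}{\varphi_k^{\theta}}
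\le C_1\big(\varphi_k^{1-\theta}-\varphi_{k+1}^{1-\theta}\big)\tag{5.2}
$$

with a constant $C_1$.

Since $x^*$ is an accumulation point, we can choose a large $k$ with

$$
e_k+3C_1\varphi_k^{1-\theta}+2\sup_{l\ge k}\varepsilon_l^2\le\rho.
$$

If $e_l\le\rho$ for $k\le l\le k'$, then (5.2) gives $G(k,k')\le C_1\varphi_k^{1-\theta}$, and (4.2) gives $e_{k'+1}\le\rho$. By induction, all later iterates stay within $\rho$ of $x^*$, and $\sum_ls_l<\infty$. The sequence therefore converges, and its limit is $x^*$. $\square$

Next we show that the order update settles on a value that is valid along the iterates.

**Lemma 5.2.** *Under A1–A3 there is an integer $q\ge2$ such that, for all large $k$, we have $q_k=q$ and*

$$
\varphi_k\le C\Delta_k^{\,q/(2q-2)},\qquad G(k,\infty)\le C\varphi_k^{1/q}.\tag{5.3}
$$

*Furthermore, $\varphi_k^{1/q}=o(\varepsilon_k^2)$.*

*Proof.* For the second-order variant, $q=2$ and the first inequality is (5.1).

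For the full algorithm, suppose that $q_k\to\infty$. For all large $k$ we then have $\Delta_k\le1$ and $1-1/q_k\ge\theta$, and $q_k$ exceeds the constant in (5.1). Consequently

$$
f(x^k)-q_k\Delta_k^{\,q_k/(2q_k-2)}\le f(x^k)-\varphi_k=f^*.
$$

After a sufficiently late reset we thus always have $\ell_{k+1}\le f^*<f(x^{k+1})$. The order is then never raised again, which is a contradiction.

Hence $q_k=q$ from some index $k_0$ on. For $k'\ge k\ge k_0$, Step 5 gives

$$
f(x^{k'+1})\ge\ell_{k'+1}\ge f(x^k)-q\Delta_k^{\,q/(2q-2)}.
$$

Letting $k'\to\infty$ proves the first inequality in (5.3).

In both cases, this inequality is (5.1) with $\theta$ replaced by $1-1/q$. Summing (5.2) with that exponent gives the second inequality. Finally, $\varphi_k^{1/q}\le C\Delta_k^{1/(2q-2)}$, and by (3.5) every positive power of $\Delta_k$ is $o(\varepsilon_k^2)$. $\square$

For the rest of the section, $\psi$, $P$ and $V$ denote the output of W$(x^*,0,q)$ with exact derivatives, and $F^*=F_{I(x^*)}$. In this execution of the procedure, a pair is admissible exactly when $h(x^*)=0\ne D_jh(x^*)$. Thus $\psi(x^*)=0$. The Jacobian of $\psi$ is Lipschitz near $x^*$, and $J(x^*)$ is nonsingular.

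By the implicit function theorem, for each $x$ near $x^*$ there is a unique point $\pi(x)$ near $x^*$ with

$$
\psi(\pi(x))=0,\qquad \pi(x)_V=x_V.
$$

The map $\pi$ is Lipschitz, depends only on $x_V$, and fixes $x^*$. If $V$ is empty, then $\pi(x)=x^*$.

**Lemma 5.3.** *Under A1–A3 the following statements hold.*

*(i) The affine equations present at the end of Stage 1 have solution set $F^*$.*

*(ii) $|f(x)-f^*|\le C\|x-x^*\|^{q+1}$ for all $x$ near $x^*$ with $\psi(x)=0$.*

*Proof.* (i) Only coordinates with indices in $I(x^*)$ are appended, so the solution set contains $F^*$. At the end of the stage, $D_jx_i=0$ for all $i\in I(x^*)$ and all free $j$. These derivatives are constants. Hence each such $x_i$ is constant on the solution set, where it equals $x_i^*=0$.

(ii) By (i), the candidates of Stage 2 are the components of $g(x)=Z^\top\nabla f(x)$. Here $Z$ is a constant matrix whose columns form a basis of the subspace parallel to $F^*$. By Theorem 4.2, $g(x^*)=0$.

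Let $M\subseteq F^*$ be the local zero set of the system at the end of Stage 2. No admissible pair remains, so the derivative of $g$ vanishes on the tangent space of $M$ at $x^*$. Every tangent vector $t$ thus satisfies $Z^\top\nabla^2f(x^*)t=0$. Since $t$ lies in the range of $Z$, we obtain $t^\top\nabla^2f(x^*)t=0$.

Every $x\in M$ near $x^*$ has the form $x=x^*+t+O(\|x-x^*\|^2)$ with such a vector $t$. Also, $\nabla f(x^*)^\top(x-x^*)=0$ because $x\in F^*$. Taylor's formula now gives

$$
f(x)-f^*=O(\|x-x^*\|^3),\qquad x\in M.\tag{5.4}
$$

This proves (ii) for $q=2$.

Let $q\ge3$, so that $f$ and $\psi$ are $C^\infty$ near $x^*$. We may assume that $V$ is nonempty. Put $\Phi(x_V)=f(\pi(x))-f^*$. Its partial derivatives of positive order at $x_V^*$ are the numbers $D^\beta f(x^*)$, formed with the final operators. The zero set of $\psi$ lies in $M$, so by (5.4) the derivatives of orders one and two vanish.

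Suppose that a derivative of order at most $q$ does not vanish, and take one of least order. It can be written as $D_jD^\beta f(x^*)$, where $2\le|\beta|\le q-1$ and $D^\beta f(x^*)=0$. Then $(D^\beta f,j)$ is admissible, which contradicts the termination of Stage 3. Hence the Taylor polynomial of $\Phi$ of degree $q$ is zero, and (ii) follows. $\square$

We now describe the Newton point at iterations where the threshold dominates the error. Put $d_k=\|x^k-\pi(x^k)\|$. Since $\pi$ is Lipschitz and $\Delta_k\le2\varphi_k\le Ce_k$, for large $k$ we have

$$
d_k\le Ce_k,\qquad \eta_k\le Ce_k^{q+1}.\tag{5.5}
$$

**Lemma 5.4.** *Suppose that A1–A3 hold and that $e_k=o(\varepsilon_k)$ along an infinite index set $\mathcal K$. Then, for all large $k\in\mathcal K$, Step 2 returns $\psi$, $P$ and $V$. Moreover, $z^k\in\Omega\cap F^*$, $\pi(z^k)=\pi(x^k)$, and*

$$
\|z^k-\pi(x^k)\|\le C(d_k^{q+1}+\eta_k),\tag{5.6}
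$$

$$
\|z^k-x^k\|\le Ce_k,\qquad f(z^k)-f^*\le Ce_k^{q+1}.\tag{5.7}
$$

*Proof.* The execution W$(x^*,0,q)$ compares finitely many quantities with the threshold. Each is a Lipschitz function of $x$ near $x^*$. Forward differences, if used, change the derivatives of $f$ by $O(\eta_k)$. By Remark 3.2, they change these quantities by $O(\eta_k)$ as well.

By (5.5), the value computed at $x^k$ therefore differs from the value at $x^*$ by $O(e_k)=o(\varepsilon_k)$. For large $k\in\mathcal K$, its modulus is at most $\varepsilon_k$ if the value at $x^*$ is zero. Otherwise its modulus exceeds $\varepsilon_k$, because $\varepsilon_k\to0$. Induction over the pivots shows that the two executions make the same decisions.

Let $\bar x=\pi(x^k)$ and $a_l=\|w^l-\bar x\|$. The matrix used in (3.6) equals $J(\bar x)+O(d_k+\eta_k)$ and has a bounded inverse. Since $w^l_V=\bar x_V$, the residual used in (3.6) equals

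$$
J(\bar x)(w^l-\bar x)_P+O(a_l^2+\eta_k).
$$

It follows that

$$
a_0=d_k,\qquad a_{l+1}\le C\big((d_k+\eta_k+a_l)a_l+\eta_k\big).
$$

By induction, $a_l=O(d_k^{l+1}+\eta_k)$ for $l\le q$. In particular, all $w^l$ stay in a neighborhood of $x^*$ where no division by zero occurs, and (5.6) holds.

The affine rows of the system are evaluated exactly, so they are satisfied after every correction. By Lemma 5.3(i), $z^k\in F^*$. Since $z^k$ is close to $x^*$, it is feasible. Since $z^k_V=x^k_V$, we have $\pi(z^k)=\pi(x^k)$.

Finally, (5.5) and (5.6) give $\|z^k-\bar x\|\le Ce_k^{q+1}$, and we have $\|\bar x-x^*\|\le Ce_k$. Together with Lemma 5.3(ii), applied at $\bar x$, these bounds give (5.7). $\square$

The next lemma is the central step. At the start of a gradient run, the entire remaining path is short compared with a power of the objective gap. The Newton point at that iteration must then have been acceptable.

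**Lemma 5.5.** *Under A1–A3 there are only finitely many gradient iterations.*

*Proof.* Suppose that there are infinitely many. We define an infinite set $\mathcal K$ of gradient iterations as follows.

- If there are finitely many Newton iterations, $\mathcal K$ consists of all sufficiently large $k$.
- Otherwise, $\mathcal K$ consists of the gradient iterations $k$ for which $k-1$ is a Newton iteration.

In both cases the last term of (4.2) can be omitted. By Lemma 5.2, for large $k\in\mathcal K$,

$$
e_k\le3\,G(k,\infty)\le C\varphi_k^{1/q}=o(\varepsilon_k^2).\tag{5.8}
$$

Lemma 5.4 therefore applies. For large $k\in\mathcal K$ it gives $z^k\in\Omega$, $\|z^k-x^k\|\le\varepsilon_k^2$, and

$$
f(z^k)-f^*\le C\varphi_k^{1+1/q}\le\tfrac12\varphi_k.
$$

At a gradient iteration, $\Delta_k=\varphi_k-\varphi_{k+1}\le\varphi_k$. Hence $f(x^k)-f(z^k)\ge\frac12\Delta_k$. Since (3.7) fails, we must have

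$$
\|z^k-x^k\|>\tau_k\qquad\text{for all large }k\in\mathcal K.\tag{5.9}
$$

*Case 1. There are finitely many Newton iterations.* Then $\tau_k$ is eventually positive and increasing, while $\|z^k-x^k\|\to0$. This contradicts (5.9).

*Case 2. There are infinitely many Newton iterations.* For $k\in\mathcal K$ we have $x^k=z^{k-1}$ and $\tau_k=s_{k-1}^2$. By (3.7), (5.8) and Lemma 5.2,

$$
e_{k-1}\le s_{k-1}+e_k\le\varepsilon_{k-1}^2+C\varphi_{k-1}^{1/q}=o(\varepsilon_{k-1}).
$$

So Lemma 5.4 applies at $k-1$ as well. In particular, $\pi(x^k)=\pi(x^{k-1})$. By (4.1), $\eta_{k-1}\le Cs_{k-1}^3$. From (5.6) and the triangle inequality we obtain

$$
d_k\le C(d_{k-1}^3+s_{k-1}^3),\qquad d_{k-1}\le s_{k-1}+d_k.
$$

Since $d_{k-1}$ and $s_{k-1}$ tend to zero, these inequalities give $d_{k-1}\le2s_{k-1}$ for large $k\in\mathcal K$. Hence $d_k\le Cs_{k-1}^3$.

Next, $q(q+1)/(2q-2)\ge3$ for every integer $q\ge2$, because $(q-2)(q-3)\ge0$. By (4.1) and (5.3),

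$$
\eta_k\le(2\varphi_{k-1})^{q+1}\le C\Delta_{k-1}^{\,q(q+1)/(2q-2)}\le Cs_{k-1}^3.
$$

Using (5.6) at iteration $k$, we conclude that

$$
\|z^k-x^k\|\le d_k+C(d_k^{q+1}+\eta_k)\le Cs_{k-1}^3\le s_{k-1}^2=\tau_k
$$

for large $k\in\mathcal K$. This again contradicts (5.9). $\square$

We can now prove the main result.

**Theorem 5.6.** *Suppose that Algorithm 3.1, or its second-order variant, generates an infinite sequence and that A1–A3 hold. Then $\{x^k\}$ converges to the B-stationary point $x^*$. For all large $k$, the order $q_k$ equals a constant $q\ge2$, the working system is fixed, iteration $k$ is a Newton iteration, and $I(x^k)=I(x^*)$. Moreover,*

$$
\|x^{k+1}-x^*\|=O(\|x^k-x^*\|^{q+1}).
$$

*In particular, the convergence is Q-quadratic.*

*Proof.* Convergence, B-stationarity and the constancy of $q_k$ were shown in Lemma 5.1, Theorem 4.2 and Lemma 5.2. By Lemma 5.5, all late iterations belong to a single Newton run. As in the proof of Lemma 4.1, $e_k\le2s_k\le2\varepsilon_k^2$.

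Lemma 5.4 thus applies to all large $k$. It shows that the working system is fixed and that $x^{k+1}\in F^*$. Since $x^k\to x^*$, we eventually have $I(x^k)=I(x^*)$.

The same lemma gives $\pi(x^{k+1})=\pi(x^k)$. The sequence $\{\pi(x^k)\}$ is therefore eventually constant, and by continuity its value is $\pi(x^*)=x^*$. Hence $d_k=e_k$. Now (5.5) and (5.6) give $e_{k+1}\le Ce_k^{q+1}$. $\square$

**Corollary 5.7.** *Let $f$ be real analytic and let the level set of $x^0\in\Omega$ be bounded. Choose $\delta>0$, or choose $\delta=0$ if the MPLCC-LICQ holds on this level set. Then Algorithm 3.1, with its order update, either stops at a B-stationary point or converges to one Q-quadratically.*

*In exact arithmetic, it comes within distance $\epsilon$ of that point after $O(\log\log(1/\epsilon))$ elementary operations and evaluations of $f$, $\nabla f$ and $\nabla^2f$, as $\epsilon\to0$. The implied constant depends on the problem, on $x^0$ and on $\delta$.*

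*Proof.* If the sequence is infinite, it has an accumulation point, and A3 holds there by Proposition 2.4(i). The first assertion follows from Proposition 3.2 and Theorem 5.6.

The number of line search trials is bounded by Lemma 3.1, and $q_k$ is bounded by Lemma 5.2. Use forward differences in Steps 2 and 3, and count the logarithm in (3.5) and the power in (3.8) as elementary operations. By Remarks 3.1 and 3.2, the work per iteration is then bounded. The quadratic rate gives the stated count. $\square$

*Remark 5.1.* Suppose that the SOSC and strict complementarity of [4] hold at $x^*$. On each polyhedral branch of $\Omega$ through $x^*$, the critical cone is then the subspace parallel to $F^*$, and $\nabla^2f(x^*)$ is positive definite on it. So the quadratic growth condition of Proposition 2.4(ii) holds.

If $\nabla^2f$ is locally Lipschitz, Theorem 5.6 therefore applies to the second-order variant. This Lipschitz property is also used in estimate (5.5) of [4]. Thus the setting of [4] is covered without extra smoothness and without a parameter that depends on the solution.

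## 6. Conclusion.

We have described a feasible descent method for MPLCCs whose working set may contain reduced derivatives of the objective. For an analytic objective with a bounded level set, it reaches a B-stationary point finitely or Q-quadratically, with no second-order condition and no strict complementarity. Under the MPLCC-LICQ it solves no combinatorial subproblem. Without that qualification it uses projections onto the feasible set.

Some hypothesis beyond infinite differentiability is to be expected. Already for scalar $C^\infty$ equations with zeros of infinite multiplicity, the rate of bisection is essentially optimal [25].

Three questions remain open. We have no bound on the start of the fast phase, which the logarithmic threshold may delay considerably. We have not studied rounding errors, to which the differences in Stage 3 are sensitive. Finally, our feasibility argument relies on the constraints being affine, so nonlinear constraints would require a restoration step.
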